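# Black-Box Flexibility Analysis Under Matérn Priors Has a Dimension-Free Sample Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Flexibility analysis asks whether recourse can keep a process feasible for every value of its uncertain parameters. For black-box constraints, existing guarantees are stated in terms of the maximum information gain, and for Matérn kernels their exponent worsens with the dimension. We determine the optimal exponent when the constraints are drawn from a Matérn Gaussian process of known smoothness $\nu>0$. Fix the dimension, the number of constraints and the number of alternating max and min stages. With high probability, the flexibility measure can be enclosed in an interval of length $\epsilon$ using $\epsilon^{-2-o(1)}$ simulations with Gaussian noise, or $\epsilon^{-o(1)}$ exact simulations. The exponent 2 cannot be improved. The proof uses a switching lemma for monotone formulas with Gaussian inputs, which shows that boundedly many cubes at each resolution certify the value of a nested problem. We also show that the BoFlex sampling rule, run on a fine grid with Bayesian confidence bounds, attains the same exponents when $\nu\le1$. The results are asymptotic and count only simulator calls.

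*Key words:* Flexibility analysis, Bayesian optimization, Average-case complexity, Gaussian processes, Switching lemma

## 1. Introduction

A process design is flexible if every realization of its uncertain parameters admits a control action that satisfies all constraints. Halemane and Grossmann [1] expressed this property through the sign of a max-min-max problem. Swaney and Grossmann [2] introduced the associated flexibility index. Optimizing the design, or revealing uncertainty over several periods, adds further stages of maximization and minimization. When the constraints come from an expensive simulator, the main question is how many simulations these nested problems require.

Kudva, Tang and Paulson [3] proposed BoFlex, which solves the flexibility test with Gaussian process (GP) surrogates and the alternating confidence bounds of [4]. They bound its cost in terms of the maximum information gain $\gamma_T$, for constraints in a reproducing kernel Hilbert space (RKHS). For Matérn kernels, their termination guarantee requires a smoothness that grows with the dimension $d$. They leave open whether rougher kernels can be handled, how tight the bounds are, and how to cope with higher dimensions.

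In the worst case over a Matérn RKHS ball, even a single noisy maximization requires of order $\epsilon^{-2-d/\nu}$ queries [5, 6]. A GP surrogate, however, also specifies a probability distribution over problems. Under that distribution, the information gain argument [7, 8] still gives $\epsilon^{-2-d/\nu}$ up to logarithms, but better results are known for a single maximization:

- Regret of order $\sqrt T$, up to logarithms, is attainable for smooth priors in one dimension [9], for Matérn priors with $\nu>2$ and $2\nu+d\le\nu^2$ [10], and more recently for $\nu>2$ [11].
- With exact evaluations, convergence faster than every power is known for smooth priors [12] and for Brownian motion [13, 14].

These analyses use quadratic growth at an optimizer or the special structure of Brownian motion. With recourse, the value of an inner stage is in general neither Gaussian nor differentiable, and its optimizer moves with the outer variables. Comparison and anti-concentration inequalities for Gaussian min-max statistics are available [15], but they do not say where to sample. We know of no average-case bound for continuous recourse that improves on the information gain exponent.

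In this paper, we show that under a Matérn prior the optimal exponent equals that of estimating one number from noisy measurements. This holds for every fixed dimension, smoothness and number of stages. The main step is a structural theorem: with high probability, the nested value is certified by refining boundedly many cubes at boundedly many resolutions. We give an algorithm that exploits such certificates in a bounded number of batches. The same analysis shows that BoFlex, with Bayesian confidence bounds on a fine grid, has the optimal exponent for $\nu\le1$.

Section 2 formulates the problem and Section 3 collects background. Section 4 presents the algorithm and main theorems. Sections 5 and 6 treat the flexibility index and BoFlex. Section 7 concludes, and Section 8 contains the proofs.

## 2. Problem Formulation

Let $\mathcal X_i\subseteq[0,1]^{d_i}$, $i=1,\dots,k$, be known nonempty compact sets. Put $d=d_1+\dots+d_k$ and $\mathcal J=\{1,\dots,q\}$. We study

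$$
\chi=\operatorname*{opt}_{\mathbf x_1\in\mathcal X_1}\cdots\operatorname*{opt}_{\mathbf x_k\in\mathcal X_k}\ \max_{j\in\mathcal J}f(\mathbf x,j),\tag{1}
$$

where each "opt" is a prescribed max or min. The classical flexibility test has $k=2$, with a maximum over uncertain parameters followed by a minimum over recourse variables. The system is flexible when $\chi\le0$.

A query at $\mathbf x\in[0,1]^d$ returns all $q$ values $f(\mathbf x,j)$, each with independent $\mathcal N(0,\lambda)$ noise. The variance $\lambda\ge0$ is known, and $\lambda=0$ describes a deterministic simulator.

**Assumption 1.** *The function $f$ is a Gaussian field on $[0,1]^d\times\mathcal J$, and the following hold for a known $\nu>0$.*

*(a) The mean and the sample paths of each $f(\cdot,j)$ belong to the Hölder space $C^\alpha$ for every $\alpha<\nu$.*

*(b) Restriction to $[0,1]^d$ maps the Sobolev space $H^{\nu+d/2}(\mathbb R^d)^q$ boundedly into the RKHS $\mathcal H$ of the covariance.*

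Independent Matérn-$\nu$ constraints satisfy Assumption 1, with any positive variances and lengthscales; see [16] for (a) and [17] for (b). By the Sobolev trace theorem, so does the Matérn kernel on the joint input $(\mathbf x,j)$ used in [3]. One may add any mean, or any independent Gaussian component, that satisfies (a).

Throughout, $k,d,q,\lambda$ and the law of $f$ are fixed. Constants, including the threshold in "for small $\epsilon$", may depend on these and on parameters declared fixed. They do not depend on the sets $\mathcal X_i$. "Polynomially many" means at most $\epsilon^{-a}$ for a constant $a$. An event has *overwhelming probability* if, for every fixed $A$, it has probability at least $1-\epsilon^A$ for small $\epsilon$.

## 3. Background

### 3.1. Gaussian Fields

Fix a non-integer $\alpha\in(0,\nu)$, and write $\bar\alpha=\min\{\alpha,1\}$ and $L=\ln(1/\epsilon)$. By Fernique's theorem [18], $\|f\|_{C^\alpha}$ has Gaussian tails. In particular, with overwhelming probability,

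$$
\|f\|_{C^\alpha}\le L.\tag{2}
$$

Suppose that $\psi_1,\dots,\psi_N\in\mathcal H$ satisfy $\|\sum_i y_i\psi_i\|_{\mathcal H}\le\|y\|_2$ for all $y$. Then $\sum_i\langle\psi_i,r\rangle^2\le\|r\|_{\mathcal H}^2$ for all $r\in\mathcal H$. Subtracting $\sum_i\psi_i\otimes\psi_i$ from the covariance therefore leaves a positive semidefinite kernel. Hence, in distribution,

$$
f=\tilde f+\sum_i g_i\psi_i,\qquad g\sim\mathcal N(0,\mathbf I_N)\ \text{independent of }\tilde f.\tag{3}
$$

Constant functions belong to $\mathcal H$. Thus we may also write $f=f_0+c_0\zeta$, where $c_0=1/\|1\|_{\mathcal H}$ and $\zeta$ is a standard Gaussian variable independent of $f_0$. Since $\chi(f)=\chi(f_0)+c_0\zeta$,

$$
\mathbb P(|\chi|\le u)\le u/c_0\qquad(u>0).\tag{4}
$$

### 3.2. Discretization

Choose a net $G_i\subseteq\mathcal X_i$ of mesh $(\epsilon/L^2)^{1/\bar\alpha}$ with polynomially many points, and let $G=\prod_iG_i$. For $F:G\times\mathcal J\to\mathbb R$, let $\Psi(F)$ be the value of (1) with $F$ in place of $f$ and $G_i$ in place of $\mathcal X_i$. Replacing one stage at a time shows that, on the event (2) and for small $\epsilon$,

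$$
|\Psi(f)-\chi|\le\epsilon.\tag{5}
$$

Let $V_i^F(\mathbf x_1,\dots,\mathbf x_i)$ be the value of the remaining stages when the first $i$ variables are fixed. Thus $V_0^F=\Psi(F)$ and $V_k^F(\mathbf x)=\max_jF(\mathbf x,j)$. We call each map $F\mapsto V_i^F(\mathbf x_1,\dots,\mathbf x_i)$ a *subproblem*. Every subproblem is nondecreasing in $F$ and commutes with adding a constant.

## 4. Flexibility Analysis by Certificate Refinement

### 4.1. Blocks and Trees

Fix an integer $M\ge3$ and put $w_m=\epsilon^{m/M}$. For $1\le m\le M$, let $h_m$ be the smallest number in $\{1,\frac12,\frac14,\dots\}$ such that

$$
h_m\ge\min\{1,\,w_{m-2}^{1/\nu}\}.
$$

In particular, $h_1=h_2=1$.

A *block* of level $m$ is a pair $(m,Q)$, where $Q$ belongs to the standard partition of $[0,1]^d$ into cubes of side $h_m$. These partitions are nested, so each block of level $m>1$ has a parent of level $m-1$. A *tree* is a set of blocks that contains the root $(1,[0,1]^d)$ and is closed under taking parents. The *precision* of a tree $\mathcal T$ is

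$$
p_{\mathcal T}(\mathbf x)=\min\{w_m:(m,Q)\in\mathcal T,\ \mathbf x\in Q\}.
$$

To *resolve* $(m,Q)$, divide $Q$ into the fewest equal subcubes of side at most $(w_m/L^2)^{1/\alpha}$. On each subcube, interpolate each constraint by a tensor-product polynomial of degree $\lceil\alpha\rceil$ on equispaced nodes. At each node, use the average of $\lceil1+\lambda L^2/w_m^2\rceil$ fresh queries.

When all blocks of $\mathcal T$ are resolved, $\hat f(\mathbf x,j)$ denotes the estimate from the deepest block of $\mathcal T$ containing $\mathbf x$. Section 8.3 shows that $|\hat f-f|\le p_{\mathcal T}$ with overwhelming probability.

### 4.2. The Algorithm

Like BoFlex, Algorithm 1 evaluates the nested problem on upper and lower confidence bounds. It then finds a smallest tree that supports each bound, with some slack, and resolves both trees.

**Algorithm 1** (Certificate refinement). *Input:* $\epsilon,\nu,\alpha,M,\lambda$.

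1. Let $\mathcal T$ consist of the root, and resolve it.
2. Set $p=p_{\mathcal T}$, $\hat\chi^U=\Psi(\hat f+p)$ and $\hat\chi^L=\Psi(\hat f-p)$.
3. If $\hat\chi^U-\hat\chi^L\le20\epsilon$, return $[\hat\chi^L-\epsilon,\ \hat\chi^U+\epsilon]$.
4. Find a smallest tree $\mathcal D^+$ with $\Psi(\hat f+3p-4p_{\mathcal D^+})\ge\hat\chi^U-5\epsilon$.
5. Find a smallest tree $\mathcal D^-$ with $\Psi(\hat f-3p+4p_{\mathcal D^-})\le\hat\chi^L+5\epsilon$.
6. Resolve the new blocks of $\mathcal D^+\cup\mathcal D^-$ in one batch, add them to $\mathcal T$, and go to Line 2.

The tree of all blocks has precision $\epsilon$, so it is admissible in Lines 4 and 5. If $\mathcal D^+\subseteq\mathcal T$, Line 4 would give $\hat\chi^L\ge\hat\chi^U-5\epsilon$, and the algorithm would already have stopped. Every round therefore adds a block, and the algorithm always terminates.

### 4.3. Theoretical Results

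The first theorem states that a tree of bounded size determines the nested value to accuracy $O(\epsilon)$. It allows an arbitrary deterministic shift, which lets us apply it to the algorithm's intermediate states.

**Theorem 1 (Small certificates).** *Let Assumption 1 hold, and fix $M$, $\alpha$ and $A>0$. There is a constant $K$ such that the following holds for small $\epsilon$. For every deterministic $b:G\times\mathcal J\to\mathbb R$, with probability at least $1-\epsilon^A$, some tree $\mathcal D$ with at most $K$ blocks satisfies*

$$
\Psi(f+b+4p_{\mathcal D})-5\epsilon\ \le\ \Psi(f+b)\ \le\ \Psi(f+b-4p_{\mathcal D})+5\epsilon.\tag{6}
$$

This gives our main result.

**Theorem 2 (Dimension-free exponent).** *Let Assumption 1 hold. Fix $\eta,A>0$, and choose $M$ and $\alpha$ so that*

$$
d\left(\frac{2}{M\nu}+\frac1\alpha-\frac1\nu\right)<\eta.\tag{7}
$$

*For small $\epsilon$, with probability at least $1-\epsilon^A$, Algorithm 1 returns an interval of length at most $22\epsilon$ containing $\chi$, and uses at most*

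$$
(1+\lambda\epsilon^{-2})\,\epsilon^{-\eta}
$$

*queries. On the same event, the number of batches is bounded independently of $\epsilon$.*

Since $\eta$ is arbitrary, the cost is $\epsilon^{-2-o(1)}$ with noise and $\epsilon^{-o(1)}$ without it. The noisy exponent is optimal.

**Theorem 3 (Lower bound).** *Let Assumption 1 hold and let $\lambda>0$. Consider any adaptive, possibly randomized, algorithm making at most $T\ge1$ queries.*

*(a) If its estimate is within $\epsilon$ of $\chi$ with probability at least $1/2$, then*
$$
T\ge\frac\lambda q\left(\frac1{4\epsilon^2}-\frac1{c_0^2}\right).
$$

*(b) It fails to decide correctly whether $\chi\le0$ with probability at least $cT^{-1/2}$, for a constant $c>0$.*

Part (b) is also matched in the exponent, with no margin assumption on $\chi$.

**Corollary 1 (Flexibility test).** *Let Assumption 1 hold and fix $\eta,A>0$. For large $T$, there is a test using at most $T$ queries that gives a wrong answer with probability at most $T^{-A}$. It gives no answer with probability at most $T^{-1/2+\eta}$ if $\lambda>0$, and at most $T^{-A}$ if $\lambda=0$.*

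### 4.4. Practical Scope

Algorithm 1 does not use the prior mean, variances or lengthscales. Theorem 2 is therefore also a smoothed analysis in the spirit of [19]. It applies to any fixed unknown constraints in the Matérn-$\nu$ RKHS after adding independent Matérn-$\nu$ perturbations of any fixed positive amplitude. It is not a worst-case statement over an RKHS ball.

The constants from our proof are very large and depend on the dimension and the number of stages. We give no efficient implementation of Lines 4 and 5. The algorithm establishes how many simulations suffice asymptotically, and we make no claim about small budgets.

## 5. Extension to Flexibility Index Problems

Suppose the first stage of (1) is a maximum over

$$
\Theta(\rho)=\{\boldsymbol\theta:|\boldsymbol\theta-\boldsymbol\theta_N|\le\rho\,\Delta\boldsymbol\theta\}\subseteq[0,1]^{d_1},\qquad0\le\rho\le1,
$$

with the inequality taken componentwise. The resulting value $\chi(\rho)$ is continuous and nondecreasing. The flexibility index on this range is

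$$
\rho^\star=\sup\{\rho\in[0,1]:\chi(\rho)\le0\},\qquad\sup\emptyset=0.
$$

As in [3], we use bisection. We do not need $\chi(\rho)$ to be strictly increasing.

**Corollary 2 (Flexibility index).** *Let Assumption 1 hold and fix $\eta,A>0$. For small $\epsilon$, at most $(1+\lambda\epsilon^{-2})\epsilon^{-\eta}$ queries suffice to produce an interval of expected length $O(\epsilon)$ that contains $\rho^\star$ with probability at least $1-\epsilon^A$.*

## 6. BoFlex Under the Prior

Now suppose the whole prior is known. Let $\mu_t$ and $\sigma_t$ be the posterior mean and standard deviation after $t$ queries, and set

$$
u_t=\mu_t+L\sigma_t,\qquad l_t=\mu_t-L\sigma_t.
$$

Choose the next query in $G$ one stage at a time. At a max stage $i$, maximize $V_i^{u_t}$. At a min stage $i$, minimize $V_i^{l_t}$. For the classical flexibility test, this is the sampling rule of BoFlex [3] with confidence parameter $\beta_t^{1/2}=L$.

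**Theorem 4.** *Let Assumption 1 hold, fix $\eta>0$, and take $\alpha$ sufficiently close to $\nu$ in the definition of $G$. With overwhelming probability, this rule reaches $\Psi(u_t)-\Psi(l_t)\le\epsilon$ within*

$$
(1+\lambda\epsilon^{-2})\,\epsilon^{-d(1-1/\nu)_+-\eta}
$$

*queries, and at that time $\chi\in[\Psi(l_t)-\epsilon,\ \Psi(u_t)+\epsilon]$.*

The exponent is optimal for $\nu\le1$. In the noisy case, it improves on the information gain exponent for every $\nu<2$. For example, the larger heat exchanger study in [3] has $d=5$ and uses $\nu=3/2$. Under the corresponding prior, the information gain exponent is $16/3$. Theorem 4 gives $11/3$ for BoFlex, and Theorem 2 gives $2$ for Algorithm 1, each up to an arbitrarily small loss.

## 7. Conclusions

Under a Matérn prior of known smoothness, neither a fixed dimension nor a fixed number of recourse stages affects the optimal sample exponent of flexibility analysis. The exponent is 2 with Gaussian noise and 0 with exact simulations. The reason is that the local randomness of the field leaves only a few cubes relevant at each resolution.

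We do not know whether the factor $\epsilon^{-o(1)}$ can be made polylogarithmic, or whether BoFlex itself has the optimal exponent for all $\nu>1$. A computationally practical form of certificate refinement would also be valuable.

## 8. Proofs

### 8.1. A Switching Lemma for Gaussian Inputs

We follow the depth-reduction strategy of Furst, Saxe and Sipser [20] and Håstad [21]. Their random restrictions fix most Boolean variables. Here each real variable is confined to a short random interval, and may be compared with many thresholds inside it. We handle this using sunflowers [22] and color-coding [23].

Each of $N$ real coordinates comes with at most $\Lambda$ *literals*, which are nondecreasing $\{0,1\}$-valued functions of that coordinate. The literals of one coordinate take at most $\Lambda+1$ joint values.

A *$K$-DNF* is an OR of terms, each an AND of literals on at most $K$ coordinates. A *$K$-CNF* is defined with AND and OR exchanged. Empty ANDs are true and empty ORs are false. For a vector $g$ and scalar $w$, the notation $g\pm w$ means shifting every coordinate.

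**Lemma 1.** *Let $\Gamma$ be a $K$-DNF, let $g$ be Gaussian with identity covariance and any mean, and let $0<w\le1$. Then*

$$
\mathbb P\big(\Gamma(g-w)=0,\ \Gamma(g+w)=1\big)\le\varrho:=2Kw\big(1+\sqrt{2\ln(N+1)}\big).
$$

*Proof.* Absorb the mean into the literals. By monotonicity, the probability equals $\mathbb E\Gamma(y^+)-\mathbb E\Gamma(y^-)$, where $y^\pm$ has independent $\mathcal N(\pm w,1)$ coordinates.

Couple $y_i^+$ and $y_i^-$ maximally, independently over $i$. Given $y^+$, they differ with probability $(1-e^{-2wy_i^+})_+\le2w(y_i^+)_+$. If $\Gamma(y^+)=1$, select its first true term. Then $\Gamma(y^-)=0$ requires a difference on one of that term's coordinates. The probability is therefore at most $2Kw\,\mathbb E\max_i(y_i^+)_+\le\varrho$. □

**Lemma 2 (Switching).** *In the setting of Lemma 1, let $r\ge1$ be an integer and put $K'=K\cdot K!\,r^K$. Except with probability at most*

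$$
\big(1+N(\Lambda+1)\big)^K\,r^{Kr}\varrho^{\,r},\tag{8}
$$

*$\Gamma$ agrees with a $K'$-CNF on the whole box $g+[-w,w]^N$. The same holds with DNF and CNF exchanged.*

*Proof.* Call a $K$-DNF $\Gamma'$ *bad* if $\Gamma'(g-w)=0$ and it has $r$ terms, on pairwise disjoint nonempty sets of coordinates, that are true at $g+w$.

We first bound the probability that a fixed $\Gamma'$ is bad. Color the coordinates independently and uniformly with $r$ colors. Let $\Gamma'_s$ be the OR of the nonempty terms whose coordinates all have color $s$.

If $\Gamma'$ is bad, then with probability at least $r^{-Kr}$ over the coloring, the $s$th of its $r$ terms has color $s$ for every $s$. In that case,

$$
\Gamma'_s(g-w)=0\quad\text{and}\quad\Gamma'_s(g+w)=1\qquad(s=1,\dots,r).
$$

For a fixed coloring, these $r$ events are independent. Lemma 1 therefore gives $\mathbb P(\Gamma'\text{ is bad})\le r^{Kr}\varrho^r$.

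Fixing the values of at most $K$ coordinates in $\Gamma$ produces at most $(1+N(\Lambda+1))^K$ different DNFs. Outside an event of probability (8), none is bad. Assume this from now on.

Let $y$ be any point of the box with $\Gamma(y)=0$. For a set $I$ of coordinates, let $y^I$ equal $y$ on $I$ and $g+w$ elsewhere. Start from $I=\emptyset$. While $\Gamma(y^I)=1$, select a term true at $y^I$ and add its coordinates to $I$. Each selected term adds a new coordinate because $\Gamma(y)=0$, so the selected coordinate sets are distinct.

The Erdős–Rado lemma [22] states that more than $K!\,r^K$ distinct sets of size at most $K$ include $r+1$ sets whose pairwise intersections all equal one set $Y$. Suppose that this many terms are selected, and take such a family.

Once the earliest member of the family has been selected, $Y\subseteq I$. The other $r$ terms are therefore true at the point equal to $y$ on $Y$ and $g+w$ elsewhere. Their coordinate sets outside $Y$ are nonempty and disjoint. Let $\Gamma'$ be obtained by fixing the coordinates in $Y$ to their values in $y$. Monotonicity gives $\Gamma'(g-w)\le\Gamma(y)=0$. Thus $\Gamma'$ is bad, a contradiction.

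The procedure consequently stops with $|I|\le K'$ and $\Gamma(y^I)=0$. Form the OR of all literals on $I$ that are false at $y$. This clause is false at $y$. If it is false at another point $y'$ of the box, every literal true at $y'$ is true at $y^I$, so $\Gamma(y')=0$. The AND of these clauses over all zeros $y$ in the box is the required CNF.

For the dual statement, apply the result to $1-\Gamma(-y)$. □

**Lemma 3.** *Fix $D,K_0,a,A,\gamma>0$. Consider a formula of depth at most $D$ with at most $\epsilon^{-a}$ AND and OR gates. Suppose each input can be written both as a $K_0$-DNF and as a $K_0$-CNF, and $N,\Lambda\le\epsilon^{-a}$. Let $g\sim\mathcal N(0,\mathbf I_N)$.*

*There is a constant $K$, depending only on the fixed parameters, with the following property for small $\epsilon$. With probability at least $1-\epsilon^A$, there is a set $I$ of at most $K$ coordinates such that the formula is constant on*

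$$
\{y:\ y_I=g_I,\ \|y-g\|_\infty\le\epsilon^\gamma\}.
$$

*Proof.* Put $\tau=\epsilon^{\gamma/(2D)}$. Write $g=\sum_{\ell=1}^Ds_\ell g^\ell$, where the $g^\ell$ are independent standard Gaussian vectors, $s_\ell=s_1\tau^{2(\ell-1)}$, and $\sum_\ell s_\ell^2=1$. Let $B_\ell$ be the box of radius $\tau s_\ell$ centered at $\sum_{i\le\ell}s_ig^i$.

With overwhelming probability, $\|g^\ell\|_\infty\le1/(2\tau)$ for every $\ell$. Then $B_1\supseteq\dots\supseteq B_D$, because

$$
\frac{s_{\ell+1}}{2\tau}+\tau s_{\ell+1}\le\tau s_\ell.
$$

The last box is centered at $g$ and has radius $s_1\tau^{2D-1}\ge\epsilon^\gamma$.

We show inductively that every gate of height at most $\ell$ agrees on $B_1\cap\dots\cap B_\ell$ with both a $K_\ell$-DNF and a $K_\ell$-CNF. Here $K_\ell$ is a constant, and the representations depend only on $g^1,\dots,g^\ell$.

For an OR gate of height $\ell$, the OR of its children's DNFs is a $K_{\ell-1}$-DNF. Condition on $g^1,\dots,g^{\ell-1}$, rescale by $s_\ell$, and apply Lemma 2 with $w=\tau$. Treat AND gates dually.

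Summed over gates, the failure probability is at most $\epsilon^{-a'}r^{K_{\ell-1}r}(C\tau\sqrt L)^r$, where $a'$ and $C$ do not depend on $r$. A sufficiently large constant $r$ makes this at most $\epsilon^{A+1}$ for small $\epsilon$. This determines $K_\ell$ and completes the induction.

If the output at $g$ is 1, take $I$ from a true term of its DNF. Otherwise take $I$ from a false clause of its CNF. □

### 8.2. Proof of Theorem 1

We first obtain a certificate at one resolution.

**Lemma 4.** *Let Assumption 1 hold and fix $A,\gamma>0$. There is a constant $K$ such that the following holds for small $\epsilon$. Let $\Phi$ be any subproblem, let $b$ be deterministic, and let $h\in[\epsilon^{1/\nu},1]$ be a power of $1/2$. Put $v=h^\nu\epsilon^\gamma$. With probability at least $1-\epsilon^A$, some union $E$ of at most $K$ partition cubes of side $h$ satisfies*

$$
\Phi(f+b+v\mathbf 1_{E^c})-\epsilon^2\ \le\ \Phi(f+b)\ \le\ \Phi(f+b-v\mathbf 1_{E^c})+\epsilon^2.\tag{9}
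$$

*Proof.* Choose a smooth $\varphi\ge0$, supported in $(-1,1)^d$, whose integer translates sum to 1. Let $\varphi_1,\dots,\varphi_N$ enumerate the functions

$$
(\mathbf x,j)\mapsto\varphi(\mathbf x/h-\mathbf n)\mathbf 1\{j=j'\},\qquad\mathbf n\in\{0,\dots,1/h\}^d,\quad j'\in\mathcal J.
$$

They sum to 1 on $[0,1]^d\times\mathcal J$. At most $2^d$ are nonzero at any point, and each is supported on at most $2^d$ partition cubes.

Bounded overlap and scaling give

$$
\Big\|\sum_iy_i\varphi_i\Big\|_{H^s}^2\le Ch^{d-2s}\|y\|_2^2
$$

for integer $s\ge0$, and interpolation gives the same bound for $s=\nu+d/2$. By Assumption 1(b) and (3), we may take

$$
f=\tilde f+\sigma\sum_ig_i\varphi_i,\qquad\sigma=ch^\nu,
$$

with a constant $c\in(0,1]$. Condition on $\tilde f$ and define

$$
R(y)=\Phi\Big(\tilde f+b+\sigma\sum_iy_i\varphi_i\Big).
$$

This function is nondecreasing and 1-Lipschitz in the maximum norm.

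Put $\Delta=\epsilon^2/3$. Let $\bar y$ be obtained by rounding each coordinate down to $\Delta\mathbb Z\cap[-1/\epsilon,1/\epsilon]$, using the least element when necessary. As literals, use $\mathbf 1\{y_i\ge z\}$ for $z$ in this grid.

For a threshold $t$, the predicate $R(\bar y)\ge t$ is a formula of depth at most $k+1$, in which maxima become ORs and minima become ANDs. Each input is a monotone function of at most $2^d$ rounded coordinates. It is therefore both a $2^d$-DNF and a $2^d$-CNF.

Apply Lemma 3, with radius $w=\epsilon^{\gamma/2}$, simultaneously to the polynomially many thresholds $t\in R(0)+\Delta\mathbb Z$ with $|t-R(0)|\le2/\epsilon$. We may also assume $\|g\|_\infty\le1/\epsilon-2$. Rounding then changes $R$ by at most $\Delta$ on the box of radius $w$ around $g$.

Choose $t$ with $t\le R(\bar g)<t+\Delta$. Let $I$ be the union of the coordinate sets supplied for $t$ and $t+\Delta$. Both predicates keep their values at $g\pm w\mathbf 1_{I^c}$, so

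$$
|R(g\pm w\mathbf 1_{I^c})-R(g)|\le3\Delta=\epsilon^2.
$$

Let $E$ be the union of the cubes on which some $\varphi_i$, $i\in I$, is nonzero. Then $\sum_{i\notin I}\varphi_i\ge\mathbf 1_{E^c}$. Since $\sigma w\ge v$ for small $\epsilon$, monotonicity gives (9). All constants are independent of $\tilde f$ and $b$. □

*Proof of Theorem 1.* Take $\gamma=1/(2M)$. For $m\ge3$ and small $\epsilon$,

$$
h_m^\nu\epsilon^\gamma\ge w_{m-2}\epsilon^\gamma\ge4w_{m-1}.
$$

Set $E_1=E_2=[0,1]^d$ and $S_2=0$. For $m=3,\dots,M$, we construct a union $E_m$ of at most $K_m$ cubes of side $h_m$ such that

$$
S_m=S_{m-1}+4w_{m-1}\mathbf 1_{E_m^c},\qquad\Psi(f+b+S_m)\le\Psi(f+b+S_{m-1})+\epsilon^2.
$$

Once the constants $K_3,\dots,K_{m-1}$ are fixed, there are only polynomially many possible functions $S_{m-1}$. Apply Lemma 4 to all the corresponding deterministic shifts, with an exponent large enough that the total failure probability is at most $\epsilon^{A+1}$. This determines a constant $K_m$ and supplies $E_m$ for the realized $S_{m-1}$.

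Let $\mathcal D$ consist of the blocks $(m,Q)$ with $Q\subseteq E_1\cap\dots\cap E_m$. It is a tree of bounded size. If its deepest block at $\mathbf x$ has level $m<M$, then $\mathbf x\notin E_{m+1}$ and $S_M(\mathbf x)\ge4w_m$. Otherwise $p_{\mathcal D}(\mathbf x)=\epsilon$. Hence $4p_{\mathcal D}\le S_M+4\epsilon$, and

$$
\Psi(f+b+4p_{\mathcal D})\le\Psi(f+b)+M\epsilon^2+4\epsilon\le\Psi(f+b)+5\epsilon.
$$

Repeating the construction with negative shifts gives a tree for the other inequality in (6). Enlarging a tree preserves either inequality, so the union of the two trees satisfies both. □

### 8.3. Proof of Theorem 2

The progress argument adapts the classical bound on decision tree depth by the product of certificate sizes; see [24].

*Accuracy and cost of a block.* Draw in advance the noise that would be used to resolve every block. On (2), the interpolation error at level $m$ is at most $CL\cdot w_m/L^2\le w_m/2$. Each node average has noise standard deviation at most $w_m/L$. The interpolation operator has bounded norm, and there are polynomially many nodes.

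With overwhelming probability, every block estimate therefore has error at most $w_m$. Thus $|\hat f-f|\le p$ in every round. By (5), the returned interval contains $\chi$.

Since $h_m\le2w_{m-2}^{1/\nu}$ and $w_m\ge\epsilon$,

$$
h_mw_m^{-1/\alpha}\le2\epsilon^{-2/(M\nu)-(1/\alpha-1/\nu)}.
$$

By (7), resolving one block costs $o(\epsilon^{-\eta})(1+\lambda\epsilon^{-2})$ queries. It remains to bound the numbers of rounds and blocks by constants.

*Number of rounds.* Theorem 1 with $b=0$ supplies a tree $\mathcal D^\star$ of size at most a constant $K^\star$, except with probability $\epsilon^{A+1}$. We claim that every execution of Line 6 adds a block of $\mathcal D^\star$.

If the algorithm has not stopped, then $\hat\chi^U>\Psi(f)+10\epsilon$ or $\hat\chi^L<\Psi(f)-10\epsilon$. In the first case, Line 4 and (6) give

$$
\Psi(f+4p-4p_{\mathcal D^+})\ge\hat\chi^U-5\epsilon>\Psi(f)+5\epsilon\ge\Psi(f+4p_{\mathcal D^\star}).
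$$

By monotonicity, some $\mathbf x\in G$ satisfies $p(\mathbf x)>p_{\mathcal D^+}(\mathbf x)+p_{\mathcal D^\star}(\mathbf x)$. Both $\mathcal D^+$ and $\mathcal D^\star$ are thus deeper than $\mathcal T$ at $\mathbf x$. The block containing $\mathbf x$ one level below the deepest such block of $\mathcal T$ lies in $(\mathcal D^+\cap\mathcal D^\star)\setminus\mathcal T$.

In the second case,

$$
\Psi(f-4p+4p_{\mathcal D^-})\le\hat\chi^L+5\epsilon<\Psi(f-4p_{\mathcal D^\star}),
$$

and the same conclusion follows for $\mathcal D^-$. There are therefore at most $K^\star$ batches, counting the root.

*Size of each round.* Put $n_0=1$. Given a constant $n_i$, there are polynomially many trees with at most $n_i$ blocks. By Theorem 1 and a union bound, there is a constant $K_i$ such that every shift $b=\pm2p_{\mathcal T}$ from these trees has a certificate (6) with at most $K_i$ blocks. The failure probability is at most $\epsilon^{A+1}$. Set $n_{i+1}=n_i+2K_i$, and repeat for $i<K^\star$.

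Suppose $|\mathcal T|\le n_i$, and let $\mathcal D$ be the certificate for $b=2p$. Since $\hat f+3p\ge f+2p\ge\hat f+p$,

$$
\Psi(\hat f+3p-4p_{\mathcal D})\ge\Psi(f+2p)-5\epsilon\ge\hat\chi^U-5\epsilon.
$$

Thus $\mathcal D$ is admissible in Line 4, and $|\mathcal D^+|\le K_i$. The shift $-2p$ similarly gives $|\mathcal D^-|\le K_i$. The next tree has at most $n_{i+1}$ blocks.

At most $n_{K^\star}$ blocks are resolved in total. For small $\epsilon$, the failure probabilities sum to at most $\epsilon^A$. □

### 8.4. Proof of Theorem 3

Write $f=f_0+c_0\zeta$ as in Section 3.1, and reveal $f_0$ to the algorithm. We may assume it makes exactly $T$ queries. Wherever it queries, it obtains $qT$ measurements of $c_0\zeta$ with independent noise. The posterior of $\chi$ is Gaussian with variance

$$
s_T^2=(c_0^{-2}+qT/\lambda)^{-1}.
$$

Every interval of length $2\epsilon$ has posterior probability at most $\epsilon/s_T$. This proves (a).

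Given $f_0$, the posterior mean of $\chi$ has distribution $\mathcal N(\chi(f_0),c_0^2-s_T^2)$. Its variance is bounded above and away from zero for $T\ge1$. Also, $|\chi(f_0)|\le\|f_0\|_\infty$ is bounded by a constant with probability at least $1/2$.

The posterior mean therefore lies in $[-s_T,s_T]$ with probability at least $c's_T$. On that event, either answer is wrong with conditional probability at least $\mathbb P(\zeta>1)$. This proves (b). □

### 8.5. Proofs of the Corollaries

*Proof of Corollary 1.* Fix a small $\eta'>0$ and choose $\epsilon$ with $(1+\lambda\epsilon^{-2})\epsilon^{-\eta'}=T$. Run Algorithm 1, aborting if it would exceed the budget. Answer only if its interval determines whether $\chi\le0$.

For any fixed $A'$, Theorem 2 bounds the probability of a wrong answer by $\epsilon^{A'}$. By (4), the probability of no answer is at most $22\epsilon/c_0+\epsilon^{A'}$. Here $\epsilon$ is of order $T^{-1/(2+\eta')}$ if $\lambda>0$, and equals $T^{-1/\eta'}$ if $\lambda=0$. Take $\eta'$ small and $A'$ large. □

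*Proof of Corollary 2.* Let $\rho_t$ be the length of $\{\rho\in[0,1]:\chi(\rho)\le t\}$, so that $\rho_0=\rho^\star$. Run two bisections of $[0,1]$, each for $\lceil\log_2(1/\epsilon)\rceil$ steps, calling Algorithm 1 at every midpoint.

There are $O(1/\epsilon)$ possible midpoints. Theorem 2, with $\eta/2$ in place of $\eta$, holds at all of them except with probability $\epsilon^{A+1}$. The total cost is then within the stated budget. If the budget would be exceeded, return $[0,1]$.

In the first bisection, move the left endpoint to the midpoint when the computed upper bound is nonpositive. Otherwise move the right endpoint; at that midpoint, $\chi(\rho)>-22\epsilon$. The final left endpoint lies in $[\rho_{-22\epsilon}-\epsilon,\rho^\star]$.

In the second bisection, move the right endpoint when the computed lower bound is positive, and otherwise move the left endpoint. The final right endpoint lies in $[\rho^\star,\rho_{22\epsilon}+\epsilon]$.

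These two endpoints enclose $\rho^\star$. By (4),

$$
\mathbb E[\rho_{22\epsilon}-\rho_{-22\epsilon}]\le\int_0^1\mathbb P(|\chi(\rho)|\le22\epsilon)\,d\rho\le22\epsilon/c_0,
$$

which gives the expected length. □

### 8.6. Proof of Theorem 4

With overwhelming probability, (2) holds and $l_t\le f\le u_t$ on $G\times\mathcal J$ for all $t\le\epsilon^{-(d+3+\eta)}$. The latter follows from Gaussian posterior tails and a union bound, as in [7]. Work on this event. By (5), only the query count needs proof.

*Queries are nearly optimal at every stage.* Let $\mathbf x$ be the next query and put $W=2L\max_j\sigma_t(\mathbf x,j)$. Along the prefixes of $\mathbf x$,

$$
[V_{i-1}^{l_t},V_{i-1}^{u_t}]\subseteq[V_i^{l_t},V_i^{u_t}].
$$

At a max stage the upper endpoints agree and $V_{i-1}^{l_t}\ge V_i^{l_t}$. A min stage is symmetric. This nesting is familiar from game tree search [25].

The last interval has length at most $W$ and contains every $V_i^f$. Thus $\Psi(u_t)-\Psi(l_t)\le W$, and $\mathbf x\in\mathcal S(W)$, where

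$$
\mathcal S(w)=\{\mathbf x\in G:|V_i^f-V_{i-1}^f|\le w\text{ along }\mathbf x\text{ for all }i\}.
$$

Before stopping, $\epsilon<W\le CL$. Group the queries by the $O(L)$ values $w\in\{2\epsilon,4\epsilon,\dots\}$ for which $W\in(w/2,w]$.

*Covering $\mathcal S(w)$.* Put $s=(w/L^2)^{1/\bar\alpha}$, and partition each $[0,1]^{d_i}$ into dyadic cells of side in $(s/2,s]$. Within a product of cells, each constraint varies by at most $w$.

Fix $\gamma>0$. Let $h$ be the smallest power of $1/2$ that is at least $\min\{1,(5w\epsilon^{-\gamma})^{1/\nu}\}$. We claim that, for every prefix, all $3w$-optimal choices of the next variable lie in at most $K$ cubes of side $h$.

This is immediate if $h=1$. Otherwise, apply Lemma 4 simultaneously to all subproblems and all values of $w$. For any prescribed $A$, the total failure probability is at most $\epsilon^A$ with a suitable constant $K$. Here $v\ge5w$.

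Consider a max stage and a $3w$-optimal choice outside the projection of $E$ onto that stage's coordinates. Every continuation of this choice lies outside $E$. Adding $v\mathbf 1_{E^c}$ therefore raises its value by exactly $v$. The subproblem's value rises by at least $v-3w>\epsilon^2$, contradicting (9). Min stages are symmetric, so the claim follows.

Choose one representative prefix in each product of cells that contains a grid prefix. Replacing a prefix by its representative changes each continuation value by at most $w$. A $w$-optimal choice thus remains $3w$-optimal. By induction over the stages, $\mathcal S(w)$ meets at most

$$
K^k(1+2h/s)^d\le CL^C\epsilon^{-d(\gamma/\nu+1/\bar\alpha-1/\nu)}\tag{10}
$$

product cells.

*Queries in one cell.* Since $\mathbb E\|f\|_{C^\alpha}^2<\infty$, the prior variance of $f(\mathbf x,j)-f(\mathbf x',j)$ within a product cell is at most $Cw^2/L^4$. After $n\ge1$ queries in that cell, comparison with their sample average gives

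$$
\sigma_t^2(\mathbf x,j)\le Cw^2/L^4+\lambda/n
$$

throughout the cell. A query with $W>w/2$ requires $\sigma_t^2(\mathbf x,j)>w^2/(16L^2)$ for some $j$. For small $\epsilon$, each cell therefore receives at most $1+32\lambda L^2/w^2$ such queries.

Multiply by (10) and sum over $w$. As $\gamma\downarrow0$ and $\alpha\uparrow\nu$, the exponent in (10) tends to $d(1-1/\nu)_+$. This gives the stated count, which is below the horizon used for the confidence bounds. □

## References

[1] K. P. Halemane, I. E. Grossmann, Optimal process design under uncertainty, AIChE Journal 29 (1983).

[2] R. E. Swaney, I. E. Grossmann, An index for operational flexibility in chemical process design. Part I, AIChE Journal 31 (1985).

[3] A. Kudva, W.-T. Tang, J. A. Paulson, Robust Bayesian optimization for flexibility analysis of expensive simulation-based models with rigorous uncertainty bounds, Computers & Chemical Engineering (2024).

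[4] I. Bogunovic, J. Scarlett, S. Jegelka, V. Cevher, Adversarially robust optimization with Gaussian processes, NeurIPS, 2018.

[5] J. Scarlett, I. Bogunovic, V. Cevher, Lower bounds on regret for noisy Gaussian process bandit optimization, COLT, 2017.

[6] X. Cai, J. Scarlett, On lower bounds for standard and robust Gaussian process bandit optimization, ICML, 2021.

[7] N. Srinivas, A. Krause, S. Kakade, M. Seeger, Gaussian process optimization in the bandit setting: No regret and experimental design, ICML, 2010.

[8] S. Vakili, K. Khezeli, V. Picheny, On information gain and regret bounds in Gaussian process bandits, AISTATS, 2021.

[9] J. Scarlett, Tight regret bounds for Bayesian optimization in one dimension, ICML, 2018.

[10] S. Iwazaki, Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization, NeurIPS, 2025, arXiv:2506.01393.

[11] Posterior-width UCB: Nearly tight Bayesian cumulative regret bound via sharp exploration coefficients, arXiv:2612.11358 (2026).

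[12] N. de Freitas, A. Smola, M. Zoghi, Exponential regret bounds for Gaussian process bandits with deterministic observations, ICML, 2012.

[13] J. M. Calvin, M. Hefter, A. Herzwurm, Adaptive approximation of the minimum of Brownian motion, Journal of Complexity 39 (2017).

[14] J.-B. Grill, M. Valko, R. Munos, Optimistic optimization of a Brownian, NeurIPS, 2018.

[15] G. Peccati, N. Turchi, The discrepancy between min-max statistics of Gaussian and Gaussian-subordinated matrices, arXiv:2109.12137 (2021).

[16] N. Da Costa, M. Pförtner, L. Da Costa, P. Hennig, Sample path regularity of Gaussian processes from the covariance kernel, arXiv:2312.14886 (2023).

[17] M. Kanagawa, P. Hennig, D. Sejdinovic, B. K. Sriperumbudur, Gaussian processes and kernel methods: A review on connections and equivalences, arXiv:1807.02582 (2018).

[18] V. I. Bogachev, Gaussian Measures, American Mathematical Society, 1998.

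[19] D. A. Spielman, S.-H. Teng, Smoothed analysis of algorithms, Journal of the ACM 51 (2004).

[20] M. Furst, J. B. Saxe, M. Sipser, Parity, circuits, and the polynomial-time hierarchy, Mathematical Systems Theory 17 (1984).

[21] J. Håstad, Almost optimal lower bounds for small depth circuits, STOC, 1986.

[22] P. Erdős, R. Rado, Intersection theorems for systems of sets, Journal of the London Mathematical Society 35 (1960).

[23] N. Alon, R. Yuster, U. Zwick, Color-coding, Journal of the ACM 42 (1995).

[24] H. Buhrman, R. de Wolf, Complexity measures and decision tree complexity: A survey, Theoretical Computer Science 288 (2002).

[25] E. Kaufmann, W. M. Koolen, Monte-Carlo tree search by best arm identification, NeurIPS, 2017.
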